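# The Halving Length of a Hadamard Space and the Complexity of Splitting Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of proximal steps needed to minimize a sum of $N$ convex Lipschitz functions on a complete CAT(0) space $X$. It is governed by one invariant, the *halving length* $\ell(X)$, which is the distance over which projections onto balls halve the lengths of paths. Let $L$ be the sum of the Lipschitz constants, $R$ a bound on the initial distance to a minimizer, $\varepsilon\le LR$ the accuracy, and $\ell=\min\{R,\ell(X)\}$. With explicit step-sizes, the splitting proximal algorithm needs $O(LR/\varepsilon+(L\ell/\varepsilon)^2)$ cycles, in place of the known $O((LR/\varepsilon)^2)$. After $N$ preliminary proximal steps and $N$ line searches, $O(1+(L\ell/\varepsilon)^2)$ cycles suffice. Conversely, in every $X$ other than an $\mathbb R$-tree and for all small $\varepsilon$, methods that do not extrapolate need $\Omega((L\ell/\varepsilon)^2)$ proximal steps in the worst case. A CAT($\kappa$) space with $\kappa<0$ has $\ell(X)\le\log 2/\sqrt{-\kappa}$, so there the curvature scale replaces the initial distance. As an application, cyclic projections reach $\varepsilon$-feasibility in $O(\varepsilon^{-2})$ cycles, uniformly over starting points and over $N\ge2$ convex sets with a common point, exactly when $\ell(X)<+\infty$. On the universal cover of a closed nonpositively curved manifold of dimension at least two, this means that the geodesic flow is Anosov.

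**MSC:** 90C25; 90C48; 90C60; 53C23

**Keywords:** CAT($\kappa$) Space, Convex Optimization, Splitting Proximal Algorithms, Oracle Complexity

## 1. Introduction

The proximal algorithm goes back to Moreau [1] and Rockafellar [2]. Jost [3] and Mayer [4] carried the proximal operator to a complete CAT(0) space, or *Hadamard space*, $(X,d)$ by setting
$$\operatorname{prox}_{\lambda g}(x):=\operatorname*{arg\,min}_{y\in X}\Big[g(y)+\frac1{2\lambda}d(x,y)^2\Big].$$
For a sum $f=\sum_{i=1}^Nf_i$, the operators of the summands are often explicit although that of $f$ is not. This leads to the *splitting proximal algorithm*
$$x^{kN+i}:=\operatorname{prox}_{\lambda_kf_i}(x^{kN+i-1}),\qquad k\ge0,\quad i=1,\dots,N. \tag{1.1}$$
The $N$ steps with the same $k$ form a *cycle*. The algorithm was analyzed by Bertsekas [5] in Euclidean spaces, by Bačák [6] in locally compact Hadamard spaces, and by Ohta and Pálfia [7] under other curvature bounds.

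Later work sought to adapt the algorithm to the curvature. Kimura and Kohsaka [8] and Kajimura and Kimura [9] replaced the quadratic kernel by $\tan r\sin r$ in positive curvature and by $\tanh r\sinh r$ in negative curvature. The corresponding splitting algorithms were studied by Espínola and Nicolae [10] and by Termkaew, Kumam and Chaipunya [11]. The latter paper proves strong convergence in CAT($\kappa$) spaces with $\kappa<0$, assuming local compactness or uniform convexity. In 2026, Pischke [12] proved weak convergence of (1.1) in Hadamard spaces without either assumption.

These results do not say whether a negative curvature bound makes splitting any faster. Suppose that the Lipschitz constants of the $f_i$ add up to at most $L$, and that a minimizer lies within distance $R$ of $x^0$. The known analysis reaches accuracy $\varepsilon$ in $O((LR/\varepsilon)^2)$ cycles, as in Euclidean space; see Goodwin, Lewis, López-Acedo and Nicolae [13]. For subgradient oracles, negative curvature is harmful. Wu et al. [14] and Criscitiello [15] showed that the dimension-free deterministic complexity in hyperbolic space has order $(R/\tanh R)(LR/\varepsilon)^2$.

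The closest positive results known to us concern the smaller class of horospherically convex functions on hyperbolic space. Criscitiello and Kim [16, Section 5] obtained faster-than-Euclidean rates for this class, and Han [17, Section 4.2] uses a localization at the curvature scale.

In this paper we answer the question for arbitrary convex Lipschitz summands, and for each Hadamard space separately. We introduce the *halving length* $\ell(X)\in[0,+\infty]$ in Definition 2.3. With $\ell:=\min\{R,\ell(X)\}$ and $0<\varepsilon\le LR$, we prove the following, with absolute constants.

1. With explicit step-sizes, the last iterate of (1.1) has accuracy $\varepsilon$ after $O(LR/\varepsilon+(L\ell/\varepsilon)^2)$ cycles (Theorem 3.3).
2. After $N$ proximal steps and $N$ line searches along geodesic segments, $O(1+(L\ell/\varepsilon)^2)$ cycles suffice (Theorem 3.5).
3. If $\ell>0$ and $\varepsilon$ is small enough, there is a problem on $X$ with two summands for which every method without extrapolation needs $\Omega((L\ell/\varepsilon)^2)$ proximal steps (Theorem 3.7). Such methods may use any kernels, step-sizes and orders, as well as geodesic averages, barycenters and line searches on segments.

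No local compactness is assumed. Over the class of complete CAT($\kappa$) spaces with $\kappa<0$, for fixed $N\ge2$ and small $\varepsilon$, the optimal total number of proximal steps and function evaluations for deterministic methods without extrapolation is
$$\Theta\Big(\log\frac{LR}{\varepsilon}+\frac{L^2}{\varepsilon^2}\min\Big\{R^2,\frac1{|\kappa|}\Big\}\Big)$$
(Corollary 3.11). Thus the dependence on a large initial distance drops from quadratic to logarithmic. We also show that the kernel $\tanh r\sinh r$ is not the way to obtain this gain. With that kernel, the worst-case number of cycles of the plain algorithm grows at least quadratically in $R$ for every choice of step-sizes (Proposition 3.9). In Section 4 we apply the results to the convex feasibility and center of gravity problems considered in [11].

## 2. Preliminaries

Throughout, $X$ is a Hadamard space. We write $[x,y]$ for the geodesic segment from $x$ to $y$, $(1-\theta)x\oplus\theta y$ for its points, $B(z,s)$ for a closed ball, and $|\sigma|$ for the length of a path $\sigma$. The model plane of curvature $\kappa$ is $M^2_\kappa$.

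We use the following standard facts [18, 19]. The metric is convex; in particular,
$$d\big((1-\theta)z\oplus\theta x,\,(1-\theta)z\oplus\theta y\big)\le\theta\,d(x,y). \tag{2.1}$$
If $C$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex and the metric projection $P_C$ is nonexpansive. If $g:X\to\mathbb R$ is convex and continuous and $y=\operatorname{prox}_{\lambda g}(x)$, then the strong convexity of the function minimized by $y$ gives
$$2\lambda\,(g(y)-g(z))\le d(x,z)^2-d(y,z)^2-d(x,y)^2\qquad(z\in X). \tag{2.2}$$

We need a version of (2.2) without squares.

**Lemma 2.1.** *Let $g$ be convex and $L_g$-Lipschitz, and let $y=\operatorname{prox}_{\lambda g}(x)$. Then $d(x,y)\le\lambda L_g$, and for every $z\ne y$,*
$$\lambda\,\frac{g(y)-g(z)}{d(y,z)}\le d(x,z)-d(y,z).$$

*Proof.* Taking $z=x$ in (2.2) gives $d(x,y)^2\le\lambda L_g\,d(x,y)$. Next put $a=d(x,z)$ and $b=d(y,z)$. Since $d(x,y)\ge|a-b|$, the right side of (2.2) is at most $a^2-b^2-(a-b)^2=2b(a-b)$. ∎

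**Lemma 2.2.** *Let $C\subset X$ be nonempty, closed and convex, let $x\in X$, and put $c=d(x,C)$.*

(i) *If $h$ and $\phi$ are strictly increasing on $[0,\infty)$, then every minimizer of $h(d(\cdot,C))+\phi(d(\cdot,x))$ lies in $[x,P_Cx]$.*

(ii) *For every $z\in X$,*
$$d(P_Cx,z)^2\le d(x,z)^2-c^2+2c\,d(z,C)\le d(x,z)^2+d(z,C)^2.$$

*Proof.* (i) Let $y$ be a minimizer, and take $y'\in[x,P_Cx]$ with $d(x,y')=\min\{d(x,y),c\}$. Then $d(x,y')\le d(x,y)$ and $d(y',C)=c-d(x,y')\le d(y,C)$. Both must be equalities, so $d(x,y)+d(y,C)=c$. This forces $P_Cy=P_Cx$ and $y\in[x,P_Cx]$.

(ii) We may assume $c>0$. The function $c-r+r^2/(2c)$ is minimized at $r=c$, so (i) gives $P_Cx=\operatorname{prox}_{c\,d(\cdot,C)}(x)$. Now apply (2.2). ∎

Write $\Pi_{z,s}:=P_{B(z,s)}$. If $d(z,x)\ge s$, then $\Pi_{z,s}x$ is the point of $[z,x]$ at distance $s$ from $z$. Note that $\Pi_{z,s}\circ\Pi_{z,s'}=\Pi_{z,s}$ for $s\le s'$.

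**Definition 2.3.** A number $t>0$ is a *halving distance* for $X$ if
$$|\Pi_{z,s}\circ\sigma|\le\tfrac12|\sigma|$$
for all $z\in X$, all $s>0$, and all rectifiable paths $\sigma$ with $d(z,\sigma)\ge s+t$. The *halving length* $\ell(X)$ is the infimum of the halving distances, with $\inf\varnothing=+\infty$.

Every $t>\ell(X)$ is a halving distance, and $\ell(X)$ scales with the metric. We therefore state the next two lemmas for $t=1$.

**Lemma 2.4.** *Let $x,y,z\in X$ and $s>0$.*

(i) *If $1$ is a halving distance, $k\ge0$ is an integer, and $\sigma$ is a rectifiable path with $d(z,\sigma)\ge s+k$, then $|\Pi_{z,s}\circ\sigma|\le2^{-k}|\sigma|$.*

(ii) *If $u>0$ and $d(z,[x,y])\ge s+u$, then*
$$d(\Pi_{z,s}x,\Pi_{z,s}y)\le s\,\omega(u)\,d(x,y), \tag{2.3}$$
*where one may always take $\omega(u)=1/u$. If $1$ is a halving distance and $u\ge1$, one may also take $\omega(u)=4\cdot2^{-u}$.*

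*Proof.* (i) For $k=0$ this is nonexpansiveness. Otherwise, project successively onto the balls of radii $s+k-1,\dots,s$.

(ii) Put $k=0$ in the general case and $k=\lfloor u\rfloor-1$ in the second case. The projections of $x$ and $y$ onto $B(z,s+u-k)$ are at distance at most $2^{-k}d(x,y)$ from each other. By (2.1), projecting further onto $B(z,s)$ multiplies this bound by $s/(s+u-k)\le s/(u-k)$. In the second case we have $u-k\ge1$ and $2^{-k}\le4\cdot2^{-u}$. ∎

The next lemma is a quantitative form of the familiar link between exponential divergence of geodesics and thin triangles [18, Chapter III.H].

**Lemma 2.5.** *Suppose that $1$ is a halving distance. Let $x,y,z\in X$, let $k\ge0$ be an integer, and put $\beta=32\cdot2^{-k}$.*

(i) *If $s>0$ and $d(z,[x,y])\ge s+k$, then $d(\Pi_{z,s}x,\Pi_{z,s}y)\le\beta$.*

(ii) *Put $G=\frac12(d(z,x)+d(z,y)-d(x,y))$. Every $v\in[z,x]$ with $|d(z,v)-G|\ge k$ lies within distance $\beta$ of $[z,y]\cup[x,y]$.*

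*Proof.* (i) We first show that a segment $[a,b]$ contained in a shell $\{r\le d(z,\cdot)\le r+1\}$ has length at most $8$. This is clear if $r\le1$. If $r>1$, projecting onto $B(z,r-1)$ gives $d(a,b)\le2+\frac12d(a,b)+2$.

By convexity, $[x,y]$ splits into two segments on each of which $d(z,\cdot)$ is monotone. Each of them meets the shell with $r=s+j$, where $j\ge k$, in a possibly empty subsegment. By Lemma 2.4(i), the projection of that subsegment has length at most $8\cdot2^{-j}$. The total is at most $2\sum_{j\ge k}8\cdot2^{-j}=\beta$.

(ii) We may assume $v\ne z,x$. The triangle inequality gives $d(z,[x,y])\ge G$. So if $d(z,v)\le G-k$, part (i) puts $v$ within $\beta$ of $[z,y]$. Similarly $d(x,[z,y])\ge d(z,x)-G$. So if $d(z,v)\ge G+k$, part (i) with center $x$ puts $v$ within $\beta$ of $[x,y]$. ∎

We close this section by evaluating the invariant in the main examples.

**Proposition 2.6.**

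(i) *If $X$ is* CAT($\kappa$) *with $\kappa<0$, then $\ell(X)\le\log2/\sqrt{-\kappa}$. Equality holds for $M^2_\kappa$.*

(ii) *We have $\ell(X)=0$ if and only if $X$ is an $\mathbb R$-tree.*

(iii) *If $X$ contains an isometric copy of a Euclidean half-strip $[0,a]\times[0,\infty)$ with $a>0$, then $\ell(X)=+\infty$.*

(iv) *Let $X$ be the universal cover of a closed Riemannian manifold $M$ of nonpositive sectional curvature and dimension at least $2$. Then $\ell(X)<+\infty$ if and only if the geodesic flow of $M$ is Anosov.*

*Proof.* (i) Rescale so that $\kappa=-1$. Since $\Pi_{z,s+t}$ is nonexpansive, it suffices to treat paths on the sphere of radius $s+t$ about $z$. Let $x,y$ lie on this sphere, and let $\theta$ be their comparison angle at $z$ in $M^2_{-1}$. Then
$$\sinh\frac{d(\Pi_{z,s}x,\Pi_{z,s}y)}2\le\sinh s\,\sin\frac\theta2=\frac{\sinh s}{\sinh(s+t)}\sinh\frac{d(x,y)}2\le e^{-t}\sinh\frac{d(x,y)}2.$$
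Passing to fine partitions shows that lengths are multiplied by at most $e^{-t}$. For circles in $M^2_{-1}$ the factor is exactly $\sinh s/\sinh(s+t)$, which tends to $e^{-t}$ as $s\to\infty$.

(ii) In an $\mathbb R$-tree, a path that avoids a ball has constant projection onto it. Conversely, by Lemma 2.5(ii) with $k=0$, each side of a triangle lies within $32t$ of the other two, for every halving distance $t$. If $\ell(X)=0$, then $X$ is $0$-hyperbolic, hence an $\mathbb R$-tree.

(iii) Take $z$ at a corner of the half-strip. Circular arcs about $z$ are shortened by the factor $s/(s+t)$, which exceeds $1/2$ for $s>t$.

(iv) By Eberlein's theorem [20], the flow is Anosov if and only if no nonzero perpendicular Jacobi field along a unit speed geodesic is bounded on $\mathbb R$.

Consider perpendicular Jacobi fields $J$ with $J(0)=0$ along unit speed geodesics issuing from $z$. At distance $r>s$ from $z$, the differential of $\Pi_{z,s}$ annihilates the radial direction and maps $J(r)$ to $J(s)$. The function $|J|$ is convex, hence nondecreasing on $[0,\infty)$. Thus $t$ is a halving distance exactly when $|J(s)|\le\frac12|J(s+t)|$ for all $z$, all such $J$ and all $s>0$.

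Suppose this fails for $t=2n$, for every $n\in\mathbb N$. After normalizing and shifting, we obtain perpendicular Jacobi fields with $\frac12\le|J_n|\le1$ on $[-n,n]$. The Jacobi equation bounds $J_n'(0)$. By compactness of $M$, a subsequence converges to a nonzero bounded perpendicular Jacobi field.

Conversely, let $E$ be such a field. Then $|E|^2$ is convex and bounded, hence constant, and $(|E|^2)''\ge2|E'|^2$ gives $E'=0$. So $J(r)=rE(r)$ is a Jacobi field with $|J(s)|/|J(s+t)|=s/(s+t)$, and $\ell(X)=+\infty$. ∎

Part (iii) covers Hilbert spaces, positive definite matrices and phylogenetic tree spaces of dimension at least two. It also covers the strip $[0,1]\times\mathbb R$, so finiteness of $\ell(X)$ is strictly stronger than Gromov hyperbolicity.

## 3. Main Results

In this section $f=\sum_{i=1}^Nf_i$, where $f_i:X\to\mathbb R$ is convex and $L_i$-Lipschitz, and $\sum_iL_i\le L$. We put
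$$T_\lambda:=\operatorname{prox}_{\lambda f_N}\circ\dots\circ\operatorname{prox}_{\lambda f_1},\qquad V_r(x):=\inf_{B(x,r)}f.$$
Given $x^0\in X$ and $R>0$, an *$\varepsilon$-solution* is a point $x$ with
$$f(x)\le V_R(x^0)+\varepsilon.$$
If $B(x^0,R)$ contains a minimizer, this says that $f(x)\le\min f+\varepsilon$, but no minimizer is required to exist. We always write $\ell:=\min\{R,\ell(X)\}$.

Dividing $d$ by $t$ and each $f_i$ by $Lt$ leaves (1.1) unchanged, provided $\lambda_k$ is replaced by $L\lambda_k/t$. We use this to normalize $L$, and a halving distance $t$, to $1$.

### 3.1. Upper Bounds

The error of splitting arises because the summands are evaluated at different points of a cycle. The usual analysis bounds this error by the distance between those points. Instead, we first use convexity to slide all of them toward a reference point, where they are much closer together. The reference point itself moves with the iteration, a device that we borrow from the last-iterate analysis of subgradient methods by Zamani and Glineur [21].

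**Lemma 3.1.** *Let $L=1$, $\rho\ge\rho'>\lambda>0$ and $n\in\mathbb N$. Let $\omega=\omega(\rho'-\lambda)$ be either of the values allowed by Lemma 2.4(ii), and suppose that $n\lambda^2\omega\le\rho'$. Then, for every $x\in X$,*
$$V_{\rho'}(T_\lambda^nx)\le V_\rho(x)+\frac{\rho^2}{4n\lambda}.$$

*Proof.* We first prove that, whenever $r\ge r'\ge\rho'$,
$$V_{r'}(T_\lambda x)\le V_r(x)+\frac{(r-r'+\lambda^2\omega)^2}{4\lambda}. \tag{3.1}$$
Put $y_0=x$ and $y_i=\operatorname{prox}_{\lambda f_i}(y_{i-1})$, and fix $z\in B(x,r)$. If $d(y_N,z)\le r'$, then $V_{r'}(y_N)\le f(z)$. Otherwise set
$$s:=d(y_N,z)-r'>0,\qquad z_i:=\Pi_{z,s}y_i.$$
Then $z_N\in B(y_N,r')$.

By Lemma 2.1 we have $d(y_i,y_N)\le\lambda$. Hence $d(z,[y_i,y_N])\ge s+\rho'-\lambda$, and (2.3) gives $d(z_i,z_N)\le s\lambda\omega$. Using Lemma 2.1, then the convexity of $f_i$ on $[z,y_i]$, and then its Lipschitz continuity, we obtain
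$$\begin{aligned}
d(y_{i-1},z)-d(y_i,z)&\ge\lambda\frac{f_i(y_i)-f_i(z)}{d(y_i,z)}\ge\lambda\frac{f_i(z_i)-f_i(z)}{s}\\
&\ge\lambda\frac{f_i(z_N)-f_i(z)}{s}-L_i\lambda^2\omega.
\end{aligned}$$
The left sides add up to at most $r-r'-s$. Therefore
$$f(z_N)-f(z)\le\frac{s\,(r-r'+\lambda^2\omega-s)}{\lambda}\le\frac{(r-r'+\lambda^2\omega)^2}{4\lambda}.$$
Taking the infimum over $z$ proves (3.1).

Now apply (3.1) $n$ times, with radii decreasing from $\rho$ to $\rho'$ in equal steps. The error terms add up to
$$\frac{(\rho-\rho'+n\lambda^2\omega)^2}{4n\lambda}\le\frac{\rho^2}{4n\lambda}.\qquad ∎$$

So the function values decrease at the rate of the unsplit proximal algorithm, and the price of splitting is the displacement $\rho'$. For fixed $\lambda$, this displacement can be taken of order $\sqrt n$ in general, and of order $\log n$ when $\ell(X)<+\infty$.

The next lemma removes a displacement in an arbitrary Hadamard space. Step-sizes that decrease in stages were used for last iterates of subgradient methods in [22].

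**Lemma 3.2.** *Let $L=1$ and $\rho,\eta>0$. There is a list of at most $3\rho^2/\eta^2$ step-sizes, depending only on $\rho$ and $\eta$, whose cycles take every $x\in X$ to a point $y$ with $f(y)\le V_\rho(x)+7\eta$.*

*Proof.* Put $\rho_j=8^{-j}\rho$. For $j=0,1,\dots$, as long as $\rho_j\ge\eta$, perform
$$n_j:=\lceil4^{-j}\rho^2/\eta^2\rceil\quad\text{cycles with step-size}\quad\mu_j:=4^{-j}\eta/16.$$
The number being rounded is at least $1$, so $n_j\le2\cdot4^{-j}\rho^2/\eta^2$. Hence $\sum_jn_j\le3\rho^2/\eta^2$.

We have $\mu_j\le\rho_{j+1}/2$ and $n_j\mu_j^2\le\rho_{j+1}^2/2$. Thus Lemma 3.1 applies to the radii $\rho_j\ge\rho_{j+1}$, with $\omega=1/(\rho_{j+1}-\mu_j)\le2/\rho_{j+1}$. Its error term is at most $4^{1-j}\eta$, and these terms add up to at most $16\eta/3$. The final radius is less than $\eta$, so Lipschitz continuity costs at most another $\eta$. ∎

We can now state the first main result. Here and in Theorem 3.5, $\ell(X)$ may be replaced throughout by any upper bound for it.

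**Theorem 3.3** (Splitting Proximal Algorithm)**.** *There is an absolute constant $A$ with the following property. Let $X$ be a Hadamard space, let $f$ be as above, and let $0<\varepsilon\le LR$. Then there are explicit step-sizes $\lambda_0,\dots,\lambda_{K-1}$, depending only on $L$, $R$, $\varepsilon$ and $\ell(X)$, such that*
$$K\le A\Big(\frac{LR}\varepsilon+\frac{L^2\ell^2}{\varepsilon^2}\Big)$$
*and the iterate $x^{KN}$ of (1.1) is an $\varepsilon$-solution.*

*Proof.* Put $t:=\ell(X)+\varepsilon/L$. If $R\le t$, then $LR/\varepsilon\le1+L\ell/\varepsilon$. In this case normalize $L=1$ and apply Lemma 3.2 with $\rho=R$ and $\eta=\varepsilon/7$. This gives
$$K\le147\,(1+L\ell/\varepsilon)^2, \tag{3.2}$$
which suffices because $LR/\varepsilon\ge1$.

Suppose now that $R>t$. Then $t$ is a halving distance and $Lt/\varepsilon=1+L\ell/\varepsilon$. Normalize $L=t=1$, so that $\varepsilon\le1<R$. We must show that $O(R/\varepsilon+1/\varepsilon^2)$ cycles suffice.

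Let $\eta=\varepsilon/11$, and let $J\ge0$ be the integer with $4^J\eta\le R<4^{J+1}\eta$. Define
$$\mu_j:=4^j\eta,\qquad\rho_j:=2\mu_j+4j+9,\qquad\delta_j:=\eta\,(2^{-j}+2^{j-J}),\qquad n_j:=\Big\lceil\frac{\rho_{j+1}^2}{4\mu_j\delta_j}\Big\rceil.$$
For $j=J,J-1,\dots,0$, perform $n_j$ cycles with step-size $\mu_j$.

We check that Lemma 3.1 applies at stage $j$, with radii $\rho_{j+1}\ge\rho_j$ and $\omega=4\cdot2^{-(\rho_j-\mu_j)}$. We have
$$8\mu_j\le\rho_{j+1}=8\mu_j+4j+13\le4\rho_j,\qquad\delta_j\le2\mu_j,\qquad\mu_j/\delta_j\le8^j.$$
So the number rounded in the definition of $n_j$ is at least $1$, and
$$n_j\le\frac{\rho_{j+1}^2}{2\mu_j\delta_j}\le\frac{8\rho_j^2}{\mu_j\delta_j}. \tag{3.3}$$
Also $\rho_j\le9(1+(\mu_j+j)\log2)\le9\cdot2^{\mu_j+j}$. Consequently
$$\frac{n_j\mu_j^2\omega}{\rho_j}\le32\,\rho_j\,8^j\,2^{-\mu_j-4j-9}=\frac{\rho_j}{16}\,2^{-\mu_j-j}\le1,$$
as required.

The error term at stage $j$ is at most $\delta_j$, and $\sum_{j=0}^J\delta_j\le4\eta$. Since $\rho_{J+1}\ge R$ and $\rho_0\le10$, the point $y$ reached after these stages satisfies
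$$V_{10}(y)\le V_R(x^0)+4\eta.$$
By the first inequality in (3.3), the number of cycles used so far is at most
$$\sum_{j=0}^J\frac{64\mu_j^2+(4j+13)^2}{\mu_j\delta_j}\le\sum_{j=0}^J\Big(64\cdot2^{J+j}+\frac{(4j+13)^2}{2^j\eta^2}\Big)\le\frac{128R}\eta+\frac{642}{\eta^2}.$$
Finally, apply Lemma 3.2 at $y$ with $\rho=10$. After at most $300/\eta^2$ further cycles, the value of $f$ is at most $V_R(x^0)+11\eta$. ∎

To remove the term $LR/\varepsilon$, we approximately minimize each summand on its own and then minimize $f$ on the segments joining $x^0$ to the resulting points. The best point on these segments need not be a good solution, but a good solution lies near it.

**Lemma 3.4** (Localization)**.** *Let $L=1$, suppose that $1$ is a halving distance, and let $\eta>0$ and $k\in\mathbb N$ satisfy $32\cdot2^{-k}\le\eta$. Let $x^0,m_1,\dots,m_N\in X$, put $S=\bigcup_i[x^0,m_i]$, and let $p\in S$ satisfy $f(p)\le\min_Sf+\eta$. Then*
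$$V_{8k}(p)\le f(z)+9\eta$$
*for every $z\in X$ such that $f_i(m_i)\le f_i(z)+\eta/N$ for all $i$.*

*Proof.* Let $q$ be a point of $S$ nearest to $z$. We first find a point $z'$ with
$$d(z',q)\le k,\qquad f(z')\le f(z)+3\eta. \tag{3.4}$$
If $d(z,q)\le k$, take $z'=z$. Otherwise put $s=d(z,q)-k$ and $z'=\Pi_{z,s}q$. The segments $[q,x^0]$ and $[x^0,m_i]$ lie in $S$, so their distance from $z$ is at least $s+k$. Two applications of Lemma 2.5(i) give $d(z',\Pi_{z,s}m_i)\le2\eta$. By convexity of $f_i$ on $[z,m_i]$,
$$f_i(z')\le f_i(\Pi_{z,s}m_i)+2L_i\eta\le f_i(z)+\eta/N+2L_i\eta.$$
Summing over $i$ gives (3.4).

Put $D=d(p,z')$. If $D\le8k$, we are done, so let $D>8k$. We have $d(p,[z',q])\ge D-k$. Hence Lemma 2.5(i) gives
$$d(\Pi_{p,r}z',\Pi_{p,r}q)\le\eta\qquad\text{for }r\in\{D-2k,\,D-4k\}.$$
These two values of $r$ differ by $2k$. By Lemma 2.5(ii), applied to the side $[p,q]$ of the triangle with vertices $p,q,x^0$, at least one of them puts $\Pi_{p,r}q$ within $\eta$ of $[p,x^0]\cup[x^0,q]\subset S$.

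For this $r$, the point $v=\Pi_{p,r}z'$ is within $2\eta$ of $S$. Put $\theta=r/D\ge1/2$. Then
$$f(p)\le f(v)+3\eta\le(1-\theta)f(p)+\theta f(z')+3\eta.$$
Thus $f(p)\le f(z')+6\eta\le f(z)+9\eta$. ∎

A *line search* means approximate minimization of $f$ on a geodesic segment. On a segment of length $D$, ternary search reaches accuracy $\eta$ with $O(\log(2+LD/\eta))$ evaluations of $f$.

**Theorem 3.5** (Splitting Proximal Algorithm with Line Searches)**.** *There is an absolute constant $A$ with the following property. Let $X$ be a Hadamard space, let $f$ be as above, and let $0<\varepsilon\le LR$. Then an $\varepsilon$-solution can be computed by at most $N$ proximal steps from $x^0$, at most $N$ line searches with $O(\log(2NLR/\varepsilon))$ evaluations of $f$ each, and at most*
$$A\Big(1+\frac{L^2\ell^2}{\varepsilon^2}\Big)$$
*cycles of the splitting proximal algorithm.*

*If $\ell(X)<+\infty$ and a minimizer of each $f_i$ is given, then for every $\varepsilon>0$, a point with $f(x)\le\inf_Xf+\varepsilon$ can be computed by $N$ line searches and at most $A(1+L^2\ell(X)^2/\varepsilon^2)$ cycles.*

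*Proof.* Put $t=\ell(X)+\varepsilon/L$. If $R\le t$, the first assertion follows from (3.2). Otherwise normalize $L=t=1$. Then $\varepsilon\le1$, and we must show that $O(1/\varepsilon^2)$ cycles suffice. Put
$$\eta=\frac\varepsilon{18},\qquad k=\Big\lceil\log_2\frac{32}\eta\Big\rceil,\qquad\Lambda=\frac{NR^2}{2\eta},\qquad m_i=\operatorname{prox}_{\Lambda f_i}(x^0).$$
By (2.2), $f_i(m_i)\le f_i(z)+\eta/N$ for all $z\in B(x^0,R)$. By Lemma 2.1, $d(x^0,m_i)\le\Lambda$. Hence $N$ line searches of the stated cost produce a point $p$ as in Lemma 3.4, and
$$V_{8k}(p)\le V_R(x^0)+\varepsilon/2.$$
Apply Theorem 3.3 with starting point $p$, radius $8k$ and accuracy $\varepsilon/2$. It requires $O(k/\varepsilon+1/\varepsilon^2)=O(1/\varepsilon^2)$ cycles.

For the second assertion, normalize in the same way and let $m_i$ be the given minimizers. Lemma 3.4 then applies to every $z\in X$, and the rest of the argument is unchanged. ∎

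### 3.2. Lower Bounds

We now show that the halving length cannot be replaced by a smaller quantity in any space.

**Definition 3.6.** A *proximal step* from $x$ produces a minimizer of $\lambda f_i+\phi(d(\cdot,x))$, for some index $i$, some $\lambda>0$ and some strictly increasing kernel $\phi$. A method is *non-extrapolating* if it operates as follows. It starts with $H_0=\{x^0\}$. Its $(n+1)$-th proximal step is taken from a point of $H_n$, and $H_{n+1}$ is the closed convex hull of $H_n$ and the new point. After $n$ proximal steps, its output lies in $H_n$.

The choices may be random and may use full knowledge of the $f_i$. The class contains (1.1) in cyclic or random order, its variant with the kernel $\tanh r\sinh r$, averaged proximal methods, and the method of Theorem 3.5.

The following theorem adapts the classical example of alternating projections between two nearly parallel lines.

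**Theorem 3.7** (Lower Bound in Every Space)**.** *Let $X$ be a Hadamard space and $0<t<\ell(X)$. There is $w_0>0$, depending only on $X$ and $t$, with the following property. Let $L,R>0$, put $\tau=\min\{R,t\}$, and let*
$$0<\varepsilon\le L\min\{w_0/8,\ \tau/32\}.$$
*Then there are a point $x^0$ and geodesic segments $C_1,C_2$ with a common point in $B(x^0,R)$ such that, for $f_i=\frac L2d(\cdot,C_i)$, every non-extrapolating method needs at least*
$$\Big(\frac{L\tau}{128\,\varepsilon}\Big)^2$$
*proximal steps to produce an $\varepsilon$-solution.*

*Proof.* Since $t$ is not a halving distance, there are $z\in X$, $s>0$ and a rectifiable path $\sigma$ with $d(z,\sigma)\ge s+t$ and $|\Pi_{z,s}\circ\sigma|>\frac12|\sigma|$. Replacing $\sigma$ by $\Pi_{z,s+t}\circ\sigma$, we may assume that $\sigma$ lies on the sphere of radius $s+t$ about $z$.

Cut $\sigma$ into $m$ arcs of equal length $w=|\sigma|/m$. As $m\to\infty$, the lengths of the corresponding polygons inscribed in $\Pi_{z,s}\circ\sigma$ tend to $|\Pi_{z,s}\circ\sigma|$. Hence there is $m_0$ such that, for every $m\ge m_0$, the endpoints $p,q$ of some arc satisfy
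$$d(p,q)\le w,\qquad d(\Pi_{z,s}p,\Pi_{z,s}q)>w/2. \tag{3.5}$$
Put $w_0=|\sigma|/m_0$ and take $m=\lfloor L|\sigma|/(8\varepsilon)\rfloor\ge m_0$. Then
$$8\varepsilon/L\le w\le16\varepsilon/L\le\tau/2.$$

Let $p'$ and $q'$ be the projections of $p$ and $q$ onto $B(z,s+t-\tau)$, so that $d(p',q')\le w$. Define
$$x^0:=p,\qquad C_1:=[p,p'],\qquad C_2:=[q,p'].$$
The common point $p'$ is at distance $\tau\le R$ from $x^0$, so $V_R(x^0)=0$.

We first show that every $\varepsilon$-solution $x$ is far from $p$. It satisfies $d(x,C_1)+d(x,C_2)\le w/4$. Write
$$v=P_{C_2}x=(1-\theta)q\oplus\theta p',\qquad v'=(1-\theta)q\oplus\theta q'.$$
Then $d(v,C_1)\le w/4$, and $d(v,v')\le\theta w$ by (2.1). The nonexpansive map $\Pi_{z,s}$ sends $v'$ to $\Pi_{z,s}q$ and all of $C_1$ to $\Pi_{z,s}p$. So (3.5) gives $d(v',C_1)>w/2$, and therefore $\theta>1/4$. By convexity, $d(z,v)\le s+t-\theta\tau$. Hence $d(p,v)>\tau/4$, and
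$$d(p,x)>\tau/4-w/4\ge\tau/8. \tag{3.6}$$

Next we show by induction that $H_n\subset B(p,w\sqrt n)$. Let $y\in H_n$. Since $d(p,C_i)\le w$, Lemma 2.2(ii) gives $d(P_{C_i}y,p)^2\le(n+1)w^2$. By Lemma 2.2(i), a proximal step from $y$ ends in $[y,P_{C_i}y]$. Balls are closed and convex, so $H_{n+1}\subset B(p,w\sqrt{n+1})$.

In view of (3.6), $H_n$ can contain an $\varepsilon$-solution only if $\sqrt n\ge\tau/(8w)\ge L\tau/(128\varepsilon)$. ∎

Taking $t=\ell/2$ shows that, for fixed $N\ge2$ and small $\varepsilon$, the number of proximal steps in Theorem 3.5 has optimal order among non-extrapolating methods. This holds in every Hadamard space that is not an $\mathbb R$-tree. In an $\mathbb R$-tree that number is $O(N)$.

**Remark 3.8.** Theorem 3.7 needs some restriction on the method. In Hilbert spaces, extrapolation allows $O(NLR/\varepsilon)$ proximal steps [23]. However, the mere ability to extend geodesics does not help over the class of CAT($\kappa$) spaces, $\kappa\le0$. Glue a copy of $\mathbb R$ to $X$ at each point, and let the oracle extend a segment $[x,y]$ inside the copy containing $y$. The new space is again complete and CAT($\kappa$), and the proof above applies to the projections onto $X$ of all generated points.

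The term $LR/\varepsilon$ in Theorem 3.3 is also necessary for the plain algorithm. The same example shows that the kernel used in [9, 11] does worse.

**Proposition 3.9.** *Let $a,b\in X$ with $d(a,b)=R$, let $0<\varepsilon\le LR/8$, and put $\eta=4\varepsilon/(LR)$. Take*
$$x^0=a,\qquad f_1=\tfrac L2\,d(\cdot,b),\qquad f_2=(1-\eta)\tfrac L2\,d(\cdot,a).$$
*For any step-sizes, if the iterate $x^{2K}$ of (1.1) is an $\varepsilon$-solution, then $K\ge LR/(8\varepsilon)$. If the kernel $r^2/2$ is replaced by $\phi(r)=\tanh r\sinh r$, then $K\ge LR^2/(64\varepsilon)$.*

*Proof.* The point $b$ minimizes $f$. The iterates stay in $[a,b]$, where $f(x)-f(b)=2\varepsilon\,d(x,b)/R$. So they must advance by at least $R/2$.

Suppose that a cycle moves a distance $u\le R$ toward $b$ and then a distance $v$ back. Its gain $u-v$ can be positive only if it does not end at $a$, so assume this. For either kernel $\phi$, the optimality conditions give
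$$\phi'(v)=(1-\eta)\lambda L/2\ge(1-\eta)\phi'(u).$$
For the quadratic kernel this yields $u-v\le\eta R$, so $K\ge1/(2\eta)$.

For $\phi(r)=\tanh r\sinh r$ we have
$$(\log\phi')'(r)=\coth r-\frac{2\tanh r}{2+\sinh^2r}\ge1-\frac1{\sqrt2}>\frac14.$$
Since $\eta\le1/2$, it follows that $u-v\le-4\log(1-\eta)\le8\eta$. Hence $K\ge R/(16\eta)$. ∎

Finally, the logarithmic cost of the line searches cannot be avoided. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [24].

**Proposition 3.10.** *Let $X=[0,R]$, $x^0=0$ and $N=2$. Suppose that a deterministic method learns about $f_1,f_2$ only through $n$ queries of the form $f_i(x)$ or $\operatorname{prox}_{\lambda f_i}(x)$. If it returns an $\varepsilon$-solution for all convex $\frac L2$-Lipschitz $f_1,f_2$, then $81^n\ge LR/(48\varepsilon)$.*

*Proof.* Normalize $R=1$ and $L=2$. We take $f_1(x)=\int_0^xg_1$ and $f_2(x)=-\int_0^xg_2$, where $g_1$ is nondecreasing, $g_2$ is nonincreasing, and both have values in $[0,1]$.

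A *state* consists of a closed square $I\times J\subset[0,1]^2$ and a choice of $g_1,g_2$ outside $I$. We require $g_1\le\min J$ and $g_2\ge\max J$ to the left of $I$, and $g_1\ge\max J$ and $g_2\le\min J$ to the right of $I$. A *completion* extends $g_1,g_2$ monotonically to $I$, with values in $J$ and with mean over $I$ equal to the midpoint of $J$. All completions of a state have the same $f_1,f_2$ outside $I$, and the same graphs of $\partial f_1$ and $-\partial f_2$ outside $I\times J$. The initial state is $[0,1]^2$.

Identify the current square with $[0,1]^2$, and let each of $I'$ and $J'$ be $[\frac39,\frac49]$ or $[\frac59,\frac69]$. We claim that each of these four squares $I'\times J'$ carries a state whose completions are completions of the current state. To see this, let $g_1$ equal a constant $\alpha\in[0,\min J']$ to the left of $I'$ and a constant $\beta\in[\max J',1]$ to the right. The resulting mean of $g_1$ over $I$ is at most $4/9$ for the smallest $\alpha,\beta$ and at least $5/9$ for the largest. So some choice gives $1/2$. The function $g_2$ is treated symmetrically.

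At each query, the oracle passes to one of the four squares for which all completions give the same answer.

- For $f_i(x)$, it takes $I'$ with $x\notin I'$.
- The point $\operatorname{prox}_{\lambda f_1}(x)$ is determined by the unique intersection of the graph of $\partial f_1$ with a line of negative slope. This line misses the lower left or the upper right square, and the oracle takes a square that is missed.
- For $\operatorname{prox}_{\lambda f_2}(x)$, it argues in the same way with $-\partial f_2$, a line of positive slope, and the other two squares.

After $n$ queries the square has side $\delta=9^{-n}$. In its own coordinates, complete it with $g_2=1/2$, and with $g_1$ a step function that jumps either from $0$ to $3/4$ at $1/3$, or from $1/4$ to $1$ at $2/3$. In the original coordinates, both choices give $|f'|\ge\delta/4$ almost everywhere, and $f$ is minimized at the jump. The output is at distance at least $\delta/6$ from one of the two jumps. Hence $\varepsilon\ge\delta^2/24=81^{-n}LR/48$. ∎

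Combining these results gives the complexity under a curvature bound.

**Corollary 3.11** (Complexity in CAT($\kappa$) Spaces)**.** *There is an absolute constant $c>0$ with the following property. Fix $N\ge2$ and $\kappa\le0$. Put $\ell_\kappa=\min\{R,1/\sqrt{-\kappa}\}$, with $\ell_0=R$, and let $0<\varepsilon\le cL\ell_\kappa$. Consider deterministic non-extrapolating methods that access the summands through values and proximal operators. In the worst case over complete* CAT($\kappa$) *spaces, the optimal number of queries needed for an $\varepsilon$-solution is*
$$\Theta\Big(\log\frac{LR}\varepsilon+\frac{L^2\ell_\kappa^2}{\varepsilon^2}\Big),$$
*where the implied constants depend only on $N$.*

*Proof.* The upper bound follows from Theorem 3.5 and Proposition 2.6(i). For the lower bound we may take $N=2$, the other summands being zero. An interval is CAT($\kappa$), so Proposition 3.10 gives the first term when $c$ is small.

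For the second term, apply Theorem 3.7 in $M^2_\kappa$, with $t=1/(2\sqrt{-\kappa})$ if $\kappa<0$ and $t=R$ if $\kappa=0$. By Proposition 2.6, $t<\ell(M^2_\kappa)$. By scaling, $w_0$ can be taken to be an absolute multiple of $t$. Finally, $\tau\ge\ell_\kappa/2$. ∎

## 4. Applications

In this section $C_1,\dots,C_N$ are nonempty closed convex subsets of $X$. We consider the two problems treated in [11, Section 4]. When $\ell(X)<+\infty$, we bound the number of projections independently of the starting point and without any compactness assumption.

### 4.1. Convex Feasibility Problem

The method of cyclic projections is
$$x^{kN+i}:=P_{C_i}(x^{kN+i-1}). \tag{4.1}$$
For two sets in a Hadamard space it was studied by Bačák, Searston and Sims [25]. Put $g(x):=\max_id(x,C_i)$. For fixed $N$, the usual Fejér argument finds an iterate with $g\le\varepsilon$ within $O(R^2/\varepsilon^2)$ cycles, where $R$ is the distance from $x^0$ to the intersection. We show that $R$ can be replaced by $\ell(X)$, with no change to the algorithm.

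**Theorem 4.1** (Uniform Rate for Cyclic Projections)**.** *Let $X$ be a Hadamard space and $N\ge2$.*

(i) *Suppose that $\ell(X)<+\infty$ and $\bigcap_iC_i\ne\varnothing$. For every $x^0\in X$ and $\varepsilon>0$, the sequence (4.1) satisfies $g(x^{kN})\le\varepsilon$ for some*
$$k\le A\,N\log^2(2N)\Big(1+\frac{\ell(X)}\varepsilon\Big)^2,$$
*where $A$ is an absolute constant.*

(ii) *Conversely, let $M,\varepsilon_0>0$. Suppose that for all $N$ closed convex sets with a common point, all $x^0$ and all $0<\varepsilon\le\varepsilon_0$, some $k\le M/\varepsilon^2$ satisfies $g(x^{kN})\le\varepsilon$. Then $\ell(X)\le128\sqrt{2M}$.*

*Proof.* (i) Rescale so that $\ell(X)+\varepsilon=1$. Then $1$ is a halving distance and $\varepsilon\le1$. Fix $z\in\bigcap_iC_i$.

We first bound $g$ after one cycle. Let $y=P_{C_j}x\ne x$ and $s=d(x,y)$. Since $[y,z]\subset C_j$, we have $d(x,[y,z])=s$. Lemma 2.5(i), with center $x$ and $k=0$, shows that $y$ is within $32$ of $[x,z]$. On this segment $d(\cdot,C_i)\le d(x,C_i)$ by convexity. So each projection increases each distance $d(\cdot,C_i)$ by at most $32$. Since $x^i\in C_i$, we obtain
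$$g(x^N)\le32N. \tag{4.2}$$

Now suppose that a cycle starts at a point $x$ with $g(x)\le2\alpha$, and put $m=\lceil\log_2(8N)\rceil$. We claim that there is a point $v$ with
$$d(x,v)\le2\alpha+m,\qquad g(v)\le\alpha/(4N).$$
If $d(x,z)\le2\alpha+m$, take $v=z$. Otherwise put $s=d(x,z)-2\alpha-m$ and $v=\Pi_{z,s}x$. The segment $[x,P_{C_i}x]$ has length at most $2\alpha$, so its distance from $z$ is at least $s+m$. By Lemma 2.4(i), $v$ is within $2^{-m}\cdot2\alpha\le\alpha/(4N)$ of $\Pi_{z,s}P_{C_i}x\in C_i$. This proves the claim.

Consider any cycle starting at a point where $g>\alpha$, and let $\Lambda$ be the sum of its step lengths. The cycle visits every $C_i$, so $\Lambda>\alpha$. By Lemma 2.2(ii) and the Cauchy–Schwarz inequality, it decreases $d(\cdot,v)^2$ by at least
$$\frac{\Lambda^2}N-\frac{\Lambda\alpha}{2N}\ge\frac{\alpha^2}{2N}.$$
Hence, starting from $x$, we reach a point with $g\le\alpha$ after at most
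$$2N(2\alpha+m)^2/\alpha^2\le16N+4Nm^2/\alpha^2$$
complete cycles.

Put $J=\lceil\log_2(32N/\varepsilon)\rceil$. In view of (4.2), we may apply this successively with $\alpha=2^j\varepsilon$ for $j=J-1,\dots,0$. The total number of cycles is at most
$$1+16NJ+6Nm^2/\varepsilon^2=O(N\log^2(2N)/\varepsilon^2).$$

(ii) Let $0<t<\ell(X)$. For small $\varepsilon$, take $x^0,C_1,C_2$ from Theorem 3.7 with $L=1$ and $R=t$, and let the remaining sets be $X$. The projections onto $C_1$ and $C_2$ are proximal steps for $f_1$ and $f_2$, and a point with $g\le\varepsilon$ is an $\varepsilon$-solution. Thus $2M\ge(t/128)^2$. ∎

Together with Proposition 2.6(iv), this gives the following characterization.

**Corollary 4.2.** *Let $X$ be the universal cover of a closed Riemannian manifold of nonpositive sectional curvature and dimension at least $2$, and fix $N\ge2$. The following are equivalent.*

(i) *As $\varepsilon\to0$, cyclic projections onto $N$ closed convex sets with a common point come within $\varepsilon$ of all the sets in $O(\varepsilon^{-2})$ cycles, uniformly over the sets and the starting point.*

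(ii) *The geodesic flow of the manifold is Anosov.*

### 4.2. Median and Center of Gravity of Convex Sets

We no longer assume that the sets intersect. Let $w_1,\dots,w_N$ be positive weights with sum $1$, and put
$$F_1:=\sum_{i=1}^Nw_i\,d(\cdot,C_i),\qquad F_2:=\sum_{i=1}^Nw_i\,d(\cdot,C_i)^2.$$
Minimizers of $F_1$ are medians of the sets. Minimizers of $F_2$ are their centers of gravity in the sense of [11], and are Karcher means when the sets are singletons. The next result does not require either infimum to be attained.

**Corollary 4.3.** *Let $X$ be a Hadamard space with $\ell(X)<+\infty$, and let $\varepsilon>0$. From any starting point, the following hold with absolute implied constants.*

(i) *A point with $F_1(x)\le\inf F_1+\varepsilon$ can be computed with $N$ line searches and $O(N(1+\ell(X)^2/\varepsilon^2))$ projections onto the sets.*

(ii) *Given a number $M\ge\inf F_2+\varepsilon$, a point with $F_2(x)\le\inf F_2+\varepsilon$ can be computed with $N$ line searches and $O(N(1+NM\ell(X)^2/\varepsilon^2))$ projections onto the sets.*

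*Proof.* In both parts we use summands $f_i=h_i(d(\cdot,C_i))$, with $h_i$ convex, Lipschitz and strictly increasing. The point $P_{C_i}x^0$ minimizes $f_i$, so the second assertion of Theorem 3.5 applies. By Lemma 2.2(i), each proximal step consists of one projection and a move along the segment toward it.

For (i), take $h_i(r)=w_ir$, so that $L=1$.

For (ii), let $h_i(r)=w_ir^2$ for $r\le\sqrt{M/w_i}$, and continue $h_i$ along its tangent line beyond this point. Then $L_i=2\sqrt{Mw_i}$, so we may take $L=2\sqrt{NM}$. Since $f\le F_2$, the output satisfies
$$f(x)\le\inf F_2+\varepsilon\le M.$$
This forces $d(x,C_i)\le\sqrt{M/w_i}$ for every $i$, and hence $F_2(x)=f(x)$. ∎

By Theorem 3.7, for fixed $N\ge2$ and small $\varepsilon$, the bound in (i) has optimal worst-case order among non-extrapolating methods. We do not claim that the bound in (ii) is optimal.
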